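\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pref}{\pi_{\mathrm{ref}}}
\newcommand{\pstar}{p_{c^\star}}
\newcommand{\Eq}{\mathrm{Eq}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\Bin}{Bin}

\title{\textbf{Self-Consistency Without Lock-In:}\\ Optimal Rewards and Group Sizes for Label-Free Test-Time Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Label-free reinforcement learning makes a large language model (LLM) self-consistent by rewarding agreement within groups of its own rollouts. Because the reward depends on the model being trained, training can lock into an answer other than the one the original model considered most likely. We determine, up to absolute constants, how well any such reward can avoid this.
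We introduce the \emph{harmonic reward}, which pays $1+\frac12+\dots+\frac1N$ times the KL coefficient to a rollout that agrees with $N$ others. It has a unique equilibrium, which REINFORCE reaches almost surely from every initialisation of an overparameterised linear softmax model. For two answers with log-odds $\gamma$, groups of size $O(\log(1/\gamma))$ concentrate this equilibrium on the original mode, and no reward can use groups of smaller order. In comparison, the plug-in entropy reward needs groups of size $e^{\Omega(1/\gamma)}$, and for small $\gamma$ the majority reward fails at every group size and KL coefficient.
For any number of answers, we prove that the minimax excess risk over all rewards with group size $n$ and range $B\ge16+2\log n$ has order $1/(n\min\{n,\log B\})$. We also find the exact order of the dependence on the number of answers under logarithmic loss.
\end{abstract}

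\section{Introduction}\label{sec:intro}

A reasoning model gives different answers to the same question on different runs. Self-consistency \citep{wang} deals with this by drawing many rollouts and reporting the most frequent answer. Test-time reinforcement learning (TTRL; \citealp{zuo}) moves the vote into the weights: it samples a group of rollouts, rewards those in the majority, and repeats. It needs no labels, but it also reinforces its own accidents. An answer that gains an early lead, through sampling noise or through parameters shared with other answers and prompts, is rewarded for being in the lead. This is known as \emph{lock-in} \citep{race}.

We use the formalism of \citet{cd}. Given a prompt, a reference model $\pref$ produces a rollout $Y$ with terminal answer $X=g(Y)\in\{1,\dots,k\}$. We write $\mathbf p$ for the law of $X$, $c^\star$ for a mode, and $\delta=\pstar-\max_{j\ne c^\star}p_j$ for the mode margin. Without a verifier, $c^\star$ is the best prediction under the model's own $0$--$1$ loss. We therefore judge a trained model with terminal law $\mathbf q$ by its excess $0$--$1$ risk and excess logarithmic risk,
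\[
\cE(\mathbf q;\mathbf p)=\sum_jq_j(\pstar-p_j),\qquad
\cL(\mathbf q;\mathbf p)=\sum_jq_j\log\frac{\pstar}{p_j}.
\]
Both penalise a model that remains diffuse, and both penalise a model that is sharp around the wrong answer.

\paragraph{Sharpness against bias.}
\citet{cd} observe that KL-regularised training tilts $\mathbf p$, and that a sharper law has a mode which is cheaper to certify. They propose rewards based on the signal-to-noise ratio (SNR) and on the entropy of the group, with the aim of balancing this gain against bias. Their analysis either holds the majority label fixed or lets the group size tend to infinity. During training the group is finite and is redrawn from the current policy. If the mode changes along the way, a certificate for the trained model says nothing about $c^\star$. This raises the question that we answer here: \emph{how much sharpening can a label-free reward deliver without losing the mode, and which reward delivers it?}

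\paragraph{Why lock-in can be avoided.}
At the level of answers, the KL penalty charges $\log q_j-\log p_j$ for answer $j$. A reward equal to $\log q_j$ would cancel the first term and leave only $\log p_j$, so the current popularity of an answer would play no part. This is the limit $\beta\downarrow1$ of the population entropy objective of \citet{cd}. A finite group can only supply a polynomial in place of the logarithm, and near this cancellation even small approximation errors can create false equilibria. We therefore use polynomials whose derivative never exceeds that of the logarithm. Conversely, we show that every successful reward must approximate the logarithm, which leads to matching lower bounds.

\paragraph{Our contributions.}
\begin{enumerate}
\item \textbf{A reward without lock-in.} With groups of size $n$, the harmonic reward has a single equilibrium. Its mass outside $c^\star$ is at most $\log(e\pstar/\delta)/(n\pstar)$, for any number of answers (Theorem~\ref{thm:unique}).
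\item \textbf{Global convergence.} REINFORCE converges almost surely to this equilibrium for overparameterised linear autoregressive policies shared across prompts (Theorem~\ref{thm:conv}). Repeated tilting has a finite-time guarantee (Theorem~\ref{thm:finite}).
\item \textbf{Optimality among all rewards.} We find the order of the necessary group size and of both minimax risks (Theorems~\ref{thm:margin} and~\ref{thm:minimax}). The lower bounds hold for every function of the answers in a group.
\item \textbf{Separation from existing rewards.} The majority, agreement, SNR and plug-in entropy rewards fall far short of the optimum, however the KL coefficient is tuned (Theorem~\ref{thm:existing} and Table~\ref{tab:summary}).
\end{enumerate}

\begin{table}[t]
\centering\small
\caption{Guarantees for two answers, at the worst equilibrium. The lower bounds hold for every KL coefficient. The last column is the group size needed to put mass $4/5$ on the mode as its log-odds $\gamma$ tend to zero. The first row is classical and involves no training.}\label{tab:summary}
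\medskip
\begin{tabular}{lcc}
\toprule
Method & Worst-case excess risk $\cE$ & Group size\\
\midrule
One vote over $n$ reference rollouts & $\Theta(n^{-1/2})$ & $\Theta(\gamma^{-2})$\\
Majority, agreement or SNR reward & $\Omega(1)$ & none suffices\\
Plug-in entropy reward & $\Omega(1/\log n)$ & $\exp\Omega(1/\gamma)$\\
Harmonic reward & $\le1/n$ & $\Theta(\log(1/\gamma))$\\
Best possible reward & $\Theta(n^{-2})$ & $\Theta(\log(1/\gamma))$\\
\bottomrule
\end{tabular}
\end{table}

\section{Equilibria of label-free training}\label{sec:setting}

\paragraph{Setting and scope.}
Rollouts have bounded length over a finite vocabulary, and $\pref$ and $\mathbf p$ are strictly positive. A \emph{reward rule} with group size $n\ge2$ is any function $r:\{1,\dots,k\}^n\to\mathbb R$. Rollout $i$ receives $r(X_i;X_{-i})$, where $X_{-i}$ lists the other answers. We divide the objective by the KL coefficient $\beta$, so that \emph{all rewards are measured in units of $\beta$}. The \emph{range} of the rule is $\max r-\min r$. Given independent rollouts $Y_1,\dots,Y_n\sim\pi_\phi$, the KL-regularised REINFORCE direction \citep{williams} is
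\begin{equation}\label{eq:update}
\widehat v=\frac1n\sum_{i=1}^n\Big[r(X_i;X_{-i})-\log\frac{\pi_\phi(Y_i)}{\pref(Y_i)}\Big]\nabla_\phi\log\pi_\phi(Y_i).
\end{equation}
The class contains the TTRL reward and all group-level rewards with leave-one-out baselines. It also contains their versions with the centring and normalisation of GRPO \citep{shao}, since these are again functions of the answers. A randomised rule is replaced by its conditional mean.

\paragraph{Policies.}
A \emph{linear model} has finitely many prompts, each sampled with positive probability. Its next-token laws are softmaxes. The vector of all logits, over all prompts and prefixes, is $z=z_0+\Phi\phi$, where the kernel $\Phi\Phi^\top$ is positive definite and otherwise arbitrary. This is the overparameterised frozen-kernel regime, and it allows prompts to interfere with each other.

\paragraph{Equilibria.}
Let $R_j(\mathbf q)=\E\,r(j;X_2,\dots,X_n)$ with $X_2,\dots,X_n$ independent of law $\mathbf q$. In a linear model, the mean of \eqref{eq:update} vanishes exactly when $\pi_\phi(y)\propto\pref(y)\exp R_{g(y)}(\mathbf q)$ for every prompt; see \eqref{eq:grad} below. The law of the reasoning given the answer is then that of $\pref$, and the terminal law belongs to
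\[
\Eq_r(\mathbf p)=\big\{\mathbf q:\ q_j\propto p_j\,e^{R_j(\mathbf q)}\big\}.
\]
This set is non-empty by Brouwer's theorem. We assess a rule by its worst equilibrium. One might hope to avoid bad equilibria by starting at $\pref$ and taking small steps, but parameter sharing defeats this.

\begin{proposition}[The worst equilibrium is reached]\label{prop:reach}
Fix any reward rule on two answers. For all but finitely many $\mathbf p$, there is a linear model with two prompts, the first having reference law $\mathbf p$, such that the following holds. The noise-free flow $\dot\phi=\E\widehat v$, started at $\pref$, converges on the first prompt to the element of $\Eq_r(\mathbf p)$ that gives $c^\star$ the least mass.
\end{proposition}

The proof is in Appendix~\ref{app:setting}.

\section{The harmonic reward: sharpening without lock-in}\label{sec:harmonic}

Let $N_i$ be the number of \emph{other} rollouts in the group with answer $X_i$. The harmonic reward is
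\begin{equation}\label{eq:harmonic}
r(X_i;X_{-i})=H_{N_i},\qquad H_N=1+\tfrac12+\dots+\tfrac1N,\qquad H_0=0.
\end{equation}
It has no tuning parameter and needs no knowledge of the answer set.

It belongs to a family that we will need in Section~\ref{sec:optimal}. A \emph{profile} is a polynomial $W$ of degree at most $n-1$ with $W(0)=1$ and $W\ge0$ on $[0,1]$. Expand it in the Bernstein basis and define $h$ by
\begin{equation}\label{eq:profile}
W=\sum_{l=0}^{n-1}w_lb_l,\qquad b_l(u)=\binom{n-1}{l}u^l(1-u)^{n-1-l},\qquad h(N)=\sum_{l=1}^N\frac{1-w_l}{l}.
\end{equation}
The associated \emph{profile reward} is $h(N_i)$. The choice $W(u)=(1-u)^{n-1}$ gives \eqref{eq:harmonic}. Proofs for this section are in Appendix~\ref{app:harmonic}.

\subsection{A unique and sharp equilibrium}

\begin{theorem}[Unique equilibrium]\label{thm:unique}
For every profile reward and every $\mathbf p$, there is exactly one equilibrium $\mathbf q^\star$, and it ranks the answers in the same order as $\mathbf p$. For the harmonic reward,
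\begin{equation}\label{eq:appear}
1-(1-q^\star_j)^n\le p_j/\pstar\qquad\text{for every }j.
\end{equation}
Consequently $\cE(\mathbf q^\star;\mathbf p)\le1/n$ and, if $\delta>0$,
\begin{equation}\label{eq:mass}
1-q^\star_{c^\star}\le\frac1n\sum_{j\ne c^\star}\log\frac{\pstar}{\pstar-p_j}\le\frac{\log(e\pstar/\delta)}{n\pstar}.
\end{equation}
\end{theorem}

\noindent\textit{Interpretation.}
The margin enters only through a logarithm, so the group can be much too small for its own vote to be reliable. Take $\mathbf p=(0.38,0.35,0.27)$, the example of \citet{cd}, and $n=64$. By \eqref{eq:mass}, a single rollout of the trained model returns $c^\star$ with probability at least $0.94$. By the normal approximation, a vote over reference rollouts needs about $2000$ samples to match this.

In general, $n\ge4\log(e\pstar/\delta)/\pstar$ gives $q^\star_{c^\star}\ge3/4$. By Hoeffding's inequality, a vote over $8\log(1/\alpha)$ or more rollouts of the equilibrium model then returns the mode \emph{of the reference model} with probability at least $1-\alpha$.

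\subsection{Convergence of training}

\begin{theorem}[Global convergence]\label{thm:conv}
Consider any linear model, any initial weights and any profile reward. At step $t$, sample a prompt and one group, and set $\phi_{t+1}=\phi_t+\eta_t\widehat v_t$, with deterministic $\eta_t>0$ such that $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$. Then, almost surely and for every prompt,
\[
\pi_{\phi_t}(y)\longrightarrow q^\star_{g(y)}\,\pref\big(y\mid X=g(y)\big)\qquad\text{for all }y.
\]
\end{theorem}

Thus noise and interference leave no trace in the limit. Even a model that starts almost entirely concentrated on a wrong answer recovers $c^\star$, together with the reference distribution of reasoning paths that lead to it.

We obtain a rate when each KL-regularised problem is solved exactly.

\begin{theorem}[Finite-time guarantee]\label{thm:finite}
Let $\pi_0=\pref$. At round $t$, draw $n-1$ rollouts from $\pi_t$, let $N_{t,j}$ count those with answer $j$, and set $\pi_{t+1}(y)\propto\pref(y)\exp H_{N_{t,g(y)}}$. For every $k$, $\mathbf p$ and $T\ge1$, the terminal laws satisfy
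\[
\frac1T\sum_{t=0}^{T-1}\E\,\cE(\mathbf q_t;\mathbf p)\le\frac1n+\frac1{eT}.
\]
\end{theorem}

Taking $T=n$ gives excess risk $O(M^{-1/2})$ from $M$ rollouts in total. This is the worst-case order of a single vote over $M$ reference rollouts.

\begin{remark}[Stopping at the first repeat]
Draw the other rollouts one at a time, and let $S$ be the index of the first that repeats the answer being scored, with $S=n$ if none does. The reward $H_{n-1}-H_{S-1}$ has the same conditional mean as \eqref{eq:harmonic}, and hence the same equilibrium. By \eqref{eq:appear}, the expected number of extra rollouts at equilibrium is $\sum_j[1-(1-q_j^\star)^{n-1}]\le1/\pstar$, whatever the value of $n$.
\end{remark}

\section{Optimal rewards and group sizes}\label{sec:optimal}

We now consider arbitrary reward rules. They need not be symmetric or monotone, and their mean update need not be a gradient. Proofs are in Appendix~\ref{app:optimal}.

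\subsection{The logarithm is forced}

For two answers, define the \emph{reward gap} $\psi(u)=R_1(u,1-u)-R_2(u,1-u)$. We say that a rule \emph{resolves $\gamma$ to accuracy $\varepsilon$} if, for both laws with $\log(p_1/p_2)=\pm\gamma$, every equilibrium gives the mode mass at least $1-\varepsilon$.

\begin{theorem}[Necessary group size]\label{thm:margin}
Suppose that a rule resolves $\gamma>0$ to accuracy $\varepsilon\le1/5$. Then
\begin{equation}\label{eq:rigid}
\Big|\psi(u)-\log\frac{u}{1-u}\Big|\le\gamma\qquad\text{for all }u\in[\varepsilon,1-\varepsilon].
\end{equation}
If $\gamma<1/16$ and the range is at most $B$, where $B\ge1$, then
\begin{equation}\label{eq:size}
n\,\min\big\{n,\lceil\log_2(B/\gamma)\rceil\big\}\ \ge\ \frac{1}{900\,\varepsilon}\log^2\frac1{16\gamma}.
\end{equation}
\end{theorem}

\noindent\textit{Interpretation.}
Inequality \eqref{eq:rigid} fixes both the shape of the mean reward and its size relative to the KL penalty. For $\gamma\le1$, \eqref{eq:mass} shows that the harmonic reward succeeds once $n\ge\varepsilon^{-1}\log(2/\gamma)$. As $\gamma\to0$, this order is optimal among all rules for fixed $\varepsilon$. It is optimal jointly in $\gamma$ and $\varepsilon$ among rules whose range is polynomial in $1/\gamma$.

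\subsection{The minimax risk}

\begin{theorem}[Minimax risk of label-free training]\label{thm:minimax}
Let $n,k\ge2$ and $B\ge16+2\log n$, and put $n_{\mathrm{eff}}=n\min\{n,\log B\}$. With the infimum over all rules of group size $n$ and range at most $B$,
\[
\inf_r\sup_{\mathbf p}\sup_{\mathbf q\in\Eq_r(\mathbf p)}\cE(\mathbf q;\mathbf p)\asymp\frac1{n_{\mathrm{eff}}},
\qquad
\inf_r\sup_{\mathbf p}\sup_{\mathbf q\in\Eq_r(\mathbf p)}\cL(\mathbf q;\mathbf p)\asymp\log\Big(1+\frac{k}{n_{\mathrm{eff}}}\Big).
\]
The implied constants are absolute. One explicit profile reward, depending only on $n$ and $B$, attains both upper bounds.
\end{theorem}

\noindent\textit{Interpretation.}
The optimal rule is a profile reward, so Theorem~\ref{thm:conv} applies to it. Requiring a unique, globally attracting equilibrium therefore costs at most a constant factor. The excess $0$--$1$ risk has order $1/(n\log n)$ for polynomial range, and reaches $1/n^2$ only for exponential range. The harmonic reward, whose range is at most $1+\log n$, is within a factor $O(\log\log n)$ of the best rule of polylogarithmic range. Under logarithmic loss, vanishing risk requires $n\gg\sqrt k$ even when the range is unrestricted.

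\subsection{Existing rewards}

We compare with four rules on two answers. The \emph{majority} reward is that of TTRL, with or without GRPO normalisation. The \emph{agreement} reward is $N_i/(n-1)$. The \emph{SNR} and \emph{entropy} rewards of \citet{cd} give a group with a fraction $\hat u$ of first answers the values
\[
\frac{(2\hat u-1)^2}{4\hat u(1-\hat u)}\qquad\text{and}\qquad\hat u\log\hat u+(1-\hat u)\log(1-\hat u),
\]
less a leave-one-out baseline. The SNR is infinite on unanimous groups, where we replace it by any value bounded by a fixed polynomial in $n$. Choosing the KL coefficient amounts to multiplying a rule by a positive number.

\begin{theorem}[Separation]\label{thm:existing}
There are constants $\gamma_0,c>0$ such that the following hold for all $\gamma\le\gamma_0$, all $n\ge2$ and all KL coefficients.
\begin{enumerate}
\item[(a)] The majority, agreement and SNR rewards do not resolve $\gamma$ to accuracy $1/5$. Their worst-case excess risk $\cE$ is at least $c$.
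\item[(b)] If the entropy reward resolves $\gamma$ to accuracy $1/5$, then $n\ge e^{c/\gamma}$. Its worst-case excess risk $\cE$ is at least $c/\log n$.
\end{enumerate}
\end{theorem}

For the unnormalised majority reward the failure is not confined to near ties. The proof shows that a law with $1/2<\pstar<2/3$ is unresolved at every KL coefficient once $n$ is large.

\section{Related work}

\paragraph{Self-consistency and sharpening.}
\citet{cd} and \citet{ota} study certificates for the mode of a fixed terminal law. The former also derive the optimum $q_j\propto p_j^{\beta/(\beta-1)}$ of the population entropy objective for $\beta>1$, which is our starting point. \citet{huang} analyse sharpening with the sequence log-likelihood of the reference model as the reward. That quantity can be computed, whereas $\log p_j$ involves a sum over reasoning paths. \citet{arzh} target a power of the answer marginal at inference time.

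\paragraph{Lock-in and collapse.}
\citet{shafayat} document collapse under prolonged self-training. \citet{race} compute lock-in probabilities for the majority reward and show that a kernel can change the winner even without noise. \citet{regimes} find the exploration strengths at which concentrated policies lose stability, for agreement and majority rewards. These works analyse given rewards. We optimise over all of them, and ask for concentration together with uniqueness. In game-theoretic terms, $\Eq_r(\mathbf p)$ is a set of logit equilibria \citep{mp}.

\paragraph{Estimating the logarithm.}
Harmonic numbers are a known device in entropy estimation \citep{zhang,schurmann}, and the first-repeat form is truncated inverse binomial sampling \citep{ibs}. The same truncated series underlies MaxRL \citep{maxrl}, which uses a verifier. Polynomial approximation governs the minimax rate of entropy estimation \citep{jiao,wu}, and our trade-off between degree and range follows that literature.

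The closest result is due to \citet{mohri}. They show that the smallest probability-weighted bias with which a group can estimate a logarithmic reward is $\Theta(n^{-2})$, and our exponent $2$ has the same origin in approximation theory. Their bound concerns the estimation of a prescribed reward, while ours concern the trained policy and prescribe no reward. Small bias does not imply small risk: the plug-in entropy reward has weighted bias $O(1/n)$ but risk $\Omega(1/\log n)$.

\paragraph{Policy gradient.}
Global convergence of entropy-regularised softmax policy gradient with a fixed reward is studied by \citet{ding} and \citet{chen}, among others. In Theorem~\ref{thm:conv} the reward depends on the policy, and we give a direct proof.

\section{Discussion}

Lock-in is avoidable in label-free training. It disappears when the reward for agreement stops just short of cancelling the entropy term in the KL penalty, and \eqref{eq:rigid} shows that any reliable rule must come close to this cancellation. Evidence about the mode then accumulates in the weights over many steps. This explains why a group of size $\log(1/\gamma)$ can settle a comparison for which a single vote needs $\gamma^{-2}$ rollouts. The remaining trade-off between sharpness and bias is described, up to constants, by the one quantity $n\min\{n,\log B\}$.

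\section{Limitations}

Our target is the mode of the reference model, which may be incorrect. Removing lock-in also removes, in the limit, any helpful transfer between prompts. The exponential saving concerns the group size and not the total number of rollouts. Theorem~\ref{thm:conv} gives no rate, and it assumes a fixed positive definite kernel. We do not treat clipping, approximate KL gradients or feature learning. The harmonic reward must be used without normalisation by the group standard deviation, since its scale matters. The lower bounds apply to rewards computed from the answers of one on-policy group, and not to methods that also sample from a frozen model or keep past votes. We report no experiments.

\appendix

\section{Proofs of Section~\ref{sec:setting}}\label{app:setting}

For two answers, write $u=q_1$, $\logit u=\log\frac u{1-u}$, $\psi(u)=R_1-R_2$ and
\begin{equation}\label{eq:F}
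F(u)=\logit u-\psi(u).
\end{equation}
The equilibria for reference log-odds $\ell=\logit p_1$ are the solutions of $F(u)=\ell$. Since $\psi$ is a polynomial, $F(0+)=-\infty$, $F(1-)=+\infty$, and $F$ has finitely many critical values.

\begin{proof}[Proof of Proposition~\ref{prop:reach}]
If $\psi\equiv0$, the only equilibrium is $\mathbf p$ and the flow does not move. Assume $\psi\not\equiv0$, and let each rollout be a single token. At current log-odds $z=\logit u$, the mean update of $z$ is the smooth bounded function
\[
m_\ell(z)=u(1-u)\big(\ell-F(u)\big).
\]
After relabelling, let $\ell>0$, and exclude the critical values of $F$. The smallest zero $z_-$ of $m_\ell$ is then simple. For some $\tau>0$ we have $m_\ell>0$ on $(-\infty,z_-)$ and $m_\ell<0$ on $(z_-,z_-+3\tau]$.

Choose a non-critical value $\ell'$ with $m_{\ell'}(\ell')\ne0$, which is possible as $\psi\not\equiv0$. The solution of $\dot z=m_{\ell'}(z)$ from $\ell'$ converges monotonically to a simple, hence attracting, zero $z'\ne\ell'$. Put $c=(z_--\ell)/(z'-\ell')$ and give the two prompts the log-odds
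\[
z_1=\ell+\phi_1+c\phi_2,\qquad z_2=\ell'+\phi_2,
\]
so that $\phi=0$ is the reference model. One further weight per prompt, shifting both of its logits equally, makes the kernel positive definite; these weights never move. If the first prompt has probability $\omega$, the flow is
\[
\dot\phi_1=\omega\,m_\ell(z_1),\qquad\dot\phi_2=(1-\omega)\,m_{\ell'}(z_2)+\omega c\,m_\ell(z_1).
\]

Choose $\zeta>0$ such that $|c|\zeta\le\tau$ and $z'$ is the only zero of $m_{\ell'}$ in $[z'-\zeta,z'+\zeta]$. Consider the rectangle $|\phi_1|\le2\tau$, $|z_2-z'|\le\zeta$. On the sides $\phi_1=\pm2\tau$ we have $\pm(z_1-z_-)\in[\tau,3\tau]$, so the flow points inwards. It also points inwards on the other two sides when $\omega$ is small. For $\omega=0$ the orbit of $\phi=0$ enters the interior in finite time, so the same holds for small $\omega>0$. The flow is a gradient flow whose only rest point in the rectangle is $(z_1,z_2)=(z_-,z')$. The orbit therefore converges to this point.
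\end{proof}

\section{Proofs of Section~\ref{sec:harmonic}}\label{app:harmonic}

For a profile reward, $R_j(\mathbf q)=f(q_j)$ with $f=\sum_lh(l)b_l$. Differentiating in the Bernstein basis and using $w_0=1$,
\[
uf'(u)=\sum_{l\ge1}l\big(h(l)-h(l-1)\big)b_l(u)=\sum_{l\ge0}(1-w_l)b_l(u)=1-W(u).
\]
Hence
\begin{equation}\label{eq:fG}
f(u)=f(1)+\log u+G(u),\qquad G(u)=\int_u^1\frac{W(s)}s\,ds.
\end{equation}
Since $W$ is a non-negative polynomial with $W(0)=1$, the function $G$ is a strictly decreasing bijection from $(0,1]$ to $[0,\infty)$. In the harmonic case, $f(u)=H_{n-1}-\sum_{l=1}^{n-1}(1-u)^l/l$. This is also the mean of the first-repeat reward, because $\mathbb P(S>l)=(1-u)^l$ for $l<n$.

\subsection{The equilibrium}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
By \eqref{eq:fG}, $\mathbf q$ is an equilibrium if and only if $\log p_j+G(q_j)$ equals a constant $\lambda$, that is,
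\[
q_j=G^{-1}(\lambda-\log p_j),\qquad\lambda\ge\log\pstar.
\]
The sum of the right-hand sides is continuous and strictly decreasing in $\lambda$. It is at least $1$ at $\lambda=\log\pstar$ and tends to $0$. This proves existence, uniqueness and preservation of the order. It also gives
\begin{equation}\label{eq:key}
\pstar/p_j\le e^{G(q_j^\star)}\qquad\text{for every }j.
\end{equation}

For the harmonic reward, $1-(1-s)^n\le ns$ implies
\[
G(u)\le\int_u^1\frac{n(1-s)^{n-1}}{1-(1-s)^n}\,ds=-\log\big(1-(1-u)^n\big).
\]
With \eqref{eq:key}, this is \eqref{eq:appear}. Put $x_j=p_j/\pstar$. If $x_j<1$, then $e^{-nq_j^\star}\ge1-x_j$, so
\[
nq_j^\star\le-\log(1-x_j)\le\frac{x_j}{1-x_j}.
\]
Thus $q_j^\star(\pstar-p_j)\le p_j/n$, and summing gives $\cE\le1/n$. Summing the left inequality gives the first bound in \eqref{eq:mass}. The right inequality rearranges to $-\log(1-x_j)\le x_j\log\frac e{1-x_j}$. Since $1-x_j\ge\delta/\pstar$ for $j\ne c^\star$ and $\sum_jx_j=1/\pstar$, the second bound follows.
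\end{proof}

\subsection{Convergence of REINFORCE}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
The prefixes of each prompt form a finite tree whose leaves are the rollouts. Each non-root node $v$ has a parent $v^-$ and a logit $z_v$. Let $\xi_t$ be the vector \eqref{eq:update} with the gradient taken in $z$, and let $K=\Phi\Phi^\top$. Absorbing the initial weights into $z_0$,
\[
z_t=z_0+Kx_t,\qquad x_t=\sum_{s<t}\eta_s\xi_s.
\]

\paragraph{Step 1. The gradient vanishes.}
The conditional mean of $\xi_t$ is $\nabla J(z_t)$, where $J$ is the average over prompts of
\[
\sum_j\int_0^{q_j}f(u)\,du-D_{\mathrm{KL}}(\pi\|\pref).
\]
The first two derivatives of $\log\pi(y)$ in $z$ are bounded, and so are $\pi(y)\log\pi(y)$ and $\pi(y)\log^2\pi(y)$. Therefore $J$, its Hessian and the conditional second moment of $\xi_t$ are bounded uniformly in $z$.

We use the following case of \citet[Proposition~3]{bt}. For a bounded function with Lipschitz gradient, stochastic gradient ascent with our step sizes, and with conditionally centred noise of bounded conditional variance, has gradients tending to zero almost surely. Applying this in $\phi$ and using the injectivity of $\Phi^\top$ gives $\nabla J(z_t)\to0$. Moreover, the martingale
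\begin{equation}\label{eq:mart}
x_t-\sum_{s<t}\eta_s\nabla J(z_s)
\end{equation}
is bounded in $L^2$ and converges almost surely. Fix a sample path with both properties. On it, $z_{t+1}-z_t\to0$.

\paragraph{Step 2. The policy converges.}
Consider a prompt of probability $\omega$. Let $d_v$ be the probability that a rollout passes through $v$, and put
\[
a(y)=R_{g(y)}(\mathbf q)-\log\frac{\pi(y)}{\pref(y)},\qquad V_v=\E[a(Y)\mid Y\text{ passes through }v].
\]
Differentiating the softmax shows that the mean update in coordinate $v$ is
\begin{equation}\label{eq:grad}
\partial_vJ=\omega\,d_v\,(V_v-V_{v^-}).
\end{equation}
(The right-hand side is the mean update for any rule. It vanishes for all $v$ exactly when $a$ is constant.)

The product $d_vV_v$ extends continuously to policies with zero entries. Let $\bar\pi$ be a limit point of the policies, with support $S$. By \eqref{eq:grad}, $\bar V_v=\bar V_{v^-}$ whenever $\bar d_v>0$, so $\bar a$ is constant on $S$. Thus $\bar\pi$ is an equilibrium policy for the reference $\pref(\cdot\mid S)$. By Theorem~\ref{thm:unique}, it is determined by $S$. There are therefore finitely many limit points. As the increments tend to zero, the policy converges to one of them, which we again call $\bar\pi$.

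\paragraph{Step 3. The limit has full support.}
It suffices to show that $x_t$ is bounded. Call a non-root node \emph{live} if $\bar d_v>0$, an \emph{exit} if $\bar d_v=0<\bar d_{v^-}$, and \emph{deep} otherwise. Every deep node lies below an exit.

The conditional entropy of a rollout is bounded, so $V_v=-\log d_v+O(1)$ uniformly in $z$. By \eqref{eq:grad},
\[
\partial_vJ=\omega\,d_v\big(\log(d_{v^-}/d_v)+O(1)\big).
\]
At an exit $e$ this gives $\partial_eJ(z_t)/d_e\to+\infty$. At a deep node $v$ below $e$ it gives $|\partial_vJ|\le Cd_{v^-}\le Cd_e$. Hence, for any $\kappa>0$, eventually $\partial_eJ\ge0$ and $|\partial_vJ|\le\kappa\,\partial_eJ$. Since \eqref{eq:mart} converges, there is a finite $C_\kappa$ such that, for all $t$,
\begin{equation}\label{eq:exit}
x_{t,e}\ge-C_\kappa\ \text{ at exits},\qquad|x_{t,v}|\le\kappa\|x_t\|+C_\kappa\ \text{ at deep nodes}.
\end{equation}

The coordinates of $x_t$ sum to zero over each set of siblings. Therefore
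\[
\langle x_t,z_t\rangle=\sum_vx_{t,v}\log\pi_{\phi_t}(v\mid v^-),
\]
where the sum runs over the non-root nodes of all prompts. Each logarithm lies in $[-C(1+\|x_t\|),0]$, with $C$ independent of $\kappa$, and those at live nodes are bounded in $t$. With \eqref{eq:exit}, this yields
\[
\langle x_t,z_t\rangle\le C'\kappa\|x_t\|^2+C'_\kappa(1+\|x_t\|),
\]
with $C'$ independent of $\kappa$. On the other hand, $\langle x_t,z_t\rangle\ge\lambda_{\min}(K)\|x_t\|^2-\|z_0\|\|x_t\|$. Choosing $\kappa<\lambda_{\min}(K)/C'$ shows that $x_t$ is bounded. So $\bar\pi$ has full support, and Step~2 identifies it.
\end{proof}

\subsection{Repeated tilting}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Put $A_j=H_{N_{t,j}}-H_{n-1}$. Then
\[
-\log q_{t+1,c^\star}=-A_{c^\star}+\log\sum_j\frac{p_j}{\pstar}e^{A_j}.
\]
Condition on $\mathbf q_t$. By \eqref{eq:fG}, $\E A_{c^\star}\ge\log q_{t,c^\star}$. Comparing the harmonic sum with an integral gives $e^{A_j}\le(N_{t,j}+1)/n$, so $\E e^{A_j}\le q_{t,j}+1/n$. Using $\log x\le x-1$,
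\[
\E[-\log q_{t+1,c^\star}\mid\mathbf q_t]\le-\log q_{t,c^\star}+\frac{1/n-\cE(\mathbf q_t;\mathbf p)}{\pstar}.
\]
Summing over $t<T$ gives $\sum_{t<T}\E\,\cE(\mathbf q_t;\mathbf p)\le T/n+\pstar\log(1/\pstar)\le T/n+1/e$.
\end{proof}

\section{Proofs of Section~\ref{sec:optimal}}\label{app:optimal}

\subsection{Three approximation lemmas}

The first lemma shows that a bounded reward behaves locally like a polynomial of low degree.

\begin{lemma}\label{lem:degree}
Let a rule have range at most $B$, let $1\le D\le n$ be an integer, and put $b=D/(11n)$. For any probability vector $\mathbf q$ and answers $i\ne j$, the function
\[
u\mapsto(R_j-R_i)\big(\mathbf q+u(\mathbf e_j-\mathbf e_i)\big)
\]
is within $B2^{-D}$ of a polynomial of degree at most $D$ on $[0,b]$. The error is zero if $D=n$.
\end{lemma}

\begin{proof}
The function integrates $r(j;\cdot)-r(i;\cdot)\in[-B,B]$ against $(\mathbf q+u(\mathbf e_j-\mathbf e_i))^{\otimes(n-1)}$. It is a polynomial of degree at most $n-1$, and its coefficient of $u^l$ has modulus at most $B\binom{n-1}l2^l\le B(2en/l)^l$. For $l>D$ and $u\le b$, the corresponding term is at most $B2^{-l}$ in modulus. Discard these terms.
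\end{proof}

The second uses the classical de la Vall\'ee Poussin means.

\begin{lemma}\label{lem:logit}
Let $0<a\le b/4$ and $a+b\le1$. Every polynomial $P$ of degree at most $D$, where $D\ge1$, satisfies
\[
\max_{[a,b]}|P-\logit|\ge\tfrac18\exp\big(-9D\sqrt{a/b}\big).
\]
\end{lemma}

\begin{proof}
Substitute $u=\frac{a+b}2-\frac{b-a}2\cos\theta$ and put
\[
\rho=\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a},\qquad\sigma=\frac{\sqrt{1-a}-\sqrt{1-b}}{\sqrt{1-a}+\sqrt{1-b}}.
\]
Then $u\propto|1-\rho e^{i\theta}|^2$ and $1-u\propto|1+\sigma e^{i\theta}|^2$, so
\[
\Lambda(\theta):=\logit u=\text{const}-2\sum_{l\ge1}\frac{\rho^l-(-\sigma)^l}{l}\cos l\theta.
\]
The condition $a+b\le1$ gives $\sigma\le\rho$. Each numerator is thus non-negative, and is at least $\rho^l$ for odd $l$.

Let $V$ multiply the $l$th Fourier coefficient by $\min\{1,(2-|l|/D)_+\}$. It is twice one Fej\'er mean minus another, so its norm on continuous functions is at most $3$. It fixes $P(u(\theta))$. Consequently
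\[
4\max_{[a,b]}|P-\logit|\ge|(\Lambda-V\Lambda)(0)|\ge2\sum_{\substack{2D<l<4D\\l\text{ odd}}}\frac{\rho^l}l\ge\frac{\rho^{4D}}2.
\]
Finally, $\frac{1-t}{1+t}\ge e^{-9t/4}$ for $t=\sqrt{a/b}\le\frac12$.
\end{proof}

The third borrows its nodes from the dual polynomial of \citet{spalek}.

\begin{lemma}\label{lem:nodes}
Let $D\ge2$, $S=\{2\}\cup\{1^2,\dots,D^2\}$ and $x\in[0,1]$. There are numbers $\lambda_s$ with $\sum_s\lambda_s=1$ and $|\lambda_s|\le30/s$ such that $P(x)=\sum_{s\in S}\lambda_sP(s)$ for every polynomial $P$ of degree at most $D$.
\end{lemma}

\begin{proof}
Take the Lagrange interpolation weights of the $D+1$ nodes. Then
\[
|\lambda_{i^2}|\le\frac2{|i^2-2|}\prod_{l\ne i}\frac{l^2}{|l^2-i^2|}=\frac2{|i^2-2|}\cdot\frac{2(D!)^2}{(D-i)!\,(D+i)!}\le\frac8{i^2}.
\]
The weights sum to one, so $|\lambda_2|\le1+8\pi^2/6<15$.
\end{proof}

\subsection{The necessary group size}

\begin{proof}[Proof of Theorem~\ref{thm:margin}]
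Recall $F$ from \eqref{eq:F}. The equation $F=\gamma$ has no solution in $(0,1-\varepsilon)$, and $F(0+)=-\infty$. Hence
\begin{equation}\label{eq:oneside}
F\le\gamma\quad\text{on }(0,1-\varepsilon].
\end{equation}
In the same way $F\ge-\gamma$ on $[\varepsilon,1)$, which proves \eqref{eq:rigid}.

Let $D=\min\{n,\lceil\log_2(B/\gamma)\rceil\}$. If $D=n$, apply Lemma~\ref{lem:logit} to $\psi$ on $[\varepsilon,1-\varepsilon]$. This gives $8\gamma\ge\exp(-9n\sqrt{5\varepsilon/4})$, which implies \eqref{eq:size}.

If $D<n$, put $b=D/(11n)$. When $\varepsilon>b/4$ we have $nD\varepsilon>D^2/44\ge\log^2(1/\gamma)/44$, which suffices. When $\varepsilon\le b/4$, Lemma~\ref{lem:degree} and \eqref{eq:rigid} give a polynomial of degree at most $D$ within $2\gamma$ of $\logit$ on $[\varepsilon,b]$. Lemma~\ref{lem:logit} yields $16\gamma\ge\exp(-9\sqrt{11nD\varepsilon})$, and \eqref{eq:size} follows since $81\cdot11<900$.
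\end{proof}

\subsection{The minimax risk}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
We first construct the optimal rule and then prove the two lower bounds.

\paragraph{Step 1. The profile.}
Let $m=\lfloor n/2\rfloor$, and let $d$ be the largest odd integer not exceeding $\min\{m,\log_4(B/4)\}$. Since $B\ge16$, we have $d\ge1$ and $md\asymp n_{\mathrm{eff}}$. With $T_d$ the Chebyshev polynomial, define
\[
Q(x)=\frac{1-T_d(1-2x)}{2d^2x},\qquad W(u)=(1-u)^m\,Q\Big(\frac{mu}{2d}\Big).
\]
Then $Q$ is a polynomial of degree $d-1$ with $Q(0)=1$, so $W(0)=1$ and $\deg W\le n-1$.

For $x=\sin^2\theta\in(0,1]$ we have $Q(x)=\sin^2(d\theta)/(d\sin\theta)^2$, which lies between $0$ and $\min\{1,1/(d^2x)\}$. For $x\ge1$, oddness of $d$ gives $0\le Q(x)\le(4x)^d/(d^2x)$. At $x=mu/(2d)\ge1$ we also have $(1-u)^m\le e^{-2dx}\le(4x)^{-d}$. Hence $W$ is a profile, and
\begin{equation}\label{eq:Wbound}
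0\le W(u)\le\min\{1,a/u\}\ \text{ on }(0,1],\qquad a=\frac2{md}.
\end{equation}

\paragraph{Step 2. Its range.}
Write $Q(x)=\sum_{i<d}c_ix^i$. Its zeros are the double zeros $\sin^2(l\pi/d)$, $1\le l\le(d-1)/2$. They are positive, so the $c_i$ alternate in sign and
\[
\sum_i|c_i|2^{-i}=Q(-\tfrac12)\le T_d(2)\le4^d.
\]
The polynomial $u^i(1-u)^m$ has non-negative coefficients in the basis $(b_l)$. Since $\int_0^1b_l=1/n$, their sum is
\[
n\int_0^1u^i(1-u)^m\,du=\frac{n\,i!\,m!}{(m+i+1)!}\le2\Big(\frac dm\Big)^i.
\]
It follows that $\sum_l|w_l|\le2\sum_i|c_i|2^{-i}\le2\cdot4^d\le B/2$. By \eqref{eq:profile}, the range of $h$ is at most $H_{n-1}+B/2\le B$.

\paragraph{Step 3. Upper bounds.}
By \eqref{eq:Wbound}, $G(u)\le a/u$ for $u\ge a$ and $G(u)\le1+\log(a/u)$ for $u\le a$. In both cases $e^{G(u)}\le1+ea/u$. So \eqref{eq:key} gives $\pstar/p_j\le1+ea/q_j^\star$. Therefore $\cE\le\sum_jea\,p_j=ea$, and by Jensen's inequality
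\[
\cL\le\sum_jq_j^\star\log(1+ea/q_j^\star)\le\log(1+eak).
\]
As $a\asymp1/n_{\mathrm{eff}}$, these are the claimed upper bounds.

\paragraph{Step 4. Lower bound for $\cE$.}
Fix any rule of range at most $B$. Every positive $\mathbf q$ is an equilibrium for the law $p_j\propto q_je^{-R_j(\mathbf q)}$. This map and $\cE$ are continuous on the closed simplex. The worst-case risk is therefore at least that of the rule restricted to two answers.

Take $\gamma=1/32$, so that $\delta=\tanh(1/64)$. If the worst-case risk is $\delta\varepsilon$, the restricted rule resolves $\gamma$ to accuracy $\varepsilon$. By Theorem~\ref{thm:margin}, either $\varepsilon>1/5$ or $\varepsilon\gtrsim1/n_{\mathrm{eff}}$.

\paragraph{Step 5. Lower bound for $\cL$: reduction to one variable.}
Let $\rho$ be the worst-case value of $\cL$, which we may assume finite. Index the answers by $0,\dots,k'$, where $k'=k-1$. For positive $\mathbf q$, put $L_j=\log q_j-R_j(\mathbf q)$. As in Step~4,
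\[
\sum_jq_j\big(\max_iL_i-L_j\big)\le\rho.
\]
If $q_0\ge1/2$, this forces $\max_iL_i\le L_0+2\rho$. For such $\mathbf q$,
\begin{equation}\label{eq:Gamma}
\Gamma_j:=L_0-L_j+2\rho\ge0,\qquad\sum_{j\ge1}q_j\Gamma_j\le2\rho.
\end{equation}

Let $D=\min\{n,\lceil\log_2B\rceil\}\ge2$, $b=D/(11n)$ and $\tau=b/D^2\asymp1/n_{\mathrm{eff}}$. Take $S$ from Lemma~\ref{lem:nodes} and a number $T\ge\max\{2,32k'\tau\}$. Let $U_1,\dots,U_{k'}$ be independent, with
\[
\mathbb P(U_j=\tau/T)=T/Z,\qquad\mathbb P(U_j=\tau s)=s^{-2}/Z\quad(s\in S).
\]
The normalising constant satisfies $T\le Z\le2T$. Also $U_j\le b\le1/11$ and $\E U_j\le4\tau/T\le1/(8k')$. By Markov's inequality, the event $A_j=\{\sum_{i\ne j}U_i\le1/4\}$ has probability at least $1/2$. It is independent of $U_j$.

Set $q_j=U_j$ and $q_0=1-\sum_jU_j$. If any $A_j$ occurs, then $q_0\ge1/2$. So \eqref{eq:Gamma} gives $\sum_jU_j\Gamma_j\mathbf 1_{A_j}\le2\rho$, and some $j$ satisfies $\E[U_j\Gamma_j\mid A_j]\le4\rho/k'$. For this $j$, put $\Gamma(u)=\E[\Gamma_j\mid U_j=u,A_j]\ge0$. Writing out the expectation over $U_j$,
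\begin{equation}\label{eq:small}
\Sigma:=\Gamma(\tau/T)+\sum_{s\in S}\frac{\Gamma(\tau s)}s\le\frac{8T\rho}{k'\tau}.
\end{equation}

\paragraph{Step 6. Lower bound for $\cL$: interpolation.}
We have $\Gamma_j+\log q_j=2\rho+\log q_0+R_j-R_0$. Fix the variables $U_i$, $i\ne j$, in the event $A_j$, and let $q_j=u$ vary in $(0,b]$. The term $\log q_0$ varies by less than $1$. By Lemma~\ref{lem:degree}, $R_j-R_0$ is within $1$ of a polynomial in $u$ of degree at most $D$. Average over the other variables and rescale. We obtain a polynomial $P$ of degree at most $D$ with
\[
|\Gamma(\tau x)+\log x-P(x)|\le2\qquad\text{for }x\in\{1/T\}\cup S.
\]
Lemma~\ref{lem:nodes} at $x=1/T$ now gives
\[
\log T\le\Gamma(\tau/T)+2+\sum_{s\in S}\frac{30}s\big(\Gamma(\tau s)+\log s+2\big)\le30\,\Sigma+C_0.
\]
Here $C_0\ge2$ is absolute, because $\sum_i(1+\log i)/i^2<\infty$. Choose $T=\max\{e^{2C_0},32k'\tau\}$. Then $\Sigma\ge(\log T)/60$, and \eqref{eq:small} yields
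\[
\rho\ge\frac{k'\tau\log T}{480\,T}\gtrsim\log(1+k'\tau)\asymp\log\Big(1+\frac k{n_{\mathrm{eff}}}\Big).\qedhere
\]
\end{proof}

\subsection{Existing rewards}

\begin{proof}[Proof of Theorem~\ref{thm:existing}]
A rule that does not resolve $\gamma$ to accuracy $1/5$ has worst-case risk at least $\tanh(\gamma/2)/5$. It therefore suffices to prove the statements about resolving. Leave-one-out baselines cancel in the reward gap.

\paragraph{Part (a).}
Fix $u\in(1/2,4/5]$ and let $n\to\infty$. The empirical frequency leaves any fixed neighbourhood of $u$ with exponentially small probability, and the rewards are polynomially bounded. Hence the gaps, up to positive factors that do not depend on $u$, converge to
\[
1,\qquad\frac1{\sqrt{u(1-u)}},\qquad2u-1,\qquad\frac{d}{du}\,\frac{(2u-1)^2}{4u(1-u)}
\]
for the majority, normalised majority, agreement and SNR rewards respectively. None of these is proportional to $\logit u$ on the interval.

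Suppose that one of the rewards resolves a sequence $\gamma\to0$, with any group sizes and KL coefficients. By \eqref{eq:size}, the group sizes tend to infinity. By \eqref{eq:rigid}, $\psi(u)/\psi(4/5)\to\logit u/\log4$, which contradicts the limits above.

For the unnormalised majority reward, $\psi(u)/\psi(4/5)\to1$. Applying \eqref{eq:rigid} at $4/5$ and at $u$ close to $1/2$ shows that a fixed $\gamma$ can be resolved for arbitrarily large $n$ only if $2\gamma\ge\log4$, that is, if $\pstar\ge2/3$.

\paragraph{Part (b).}
Let $a(l)=(l+1)\log(l+1)-l\log l$. The gap is $\alpha\psi_n$, where $\alpha>0$ is set by the KL coefficient and
\[
\psi_n(u)=\E\,a\big(\Bin(n-1,u)\big)-\E\,a\big(\Bin(n-1,1-u)\big).
\]
We have $a(l)=\log(l+1)+1+O(\frac1{l+1})=H_l+\text{const}+O(\frac1{l+1})$. Both $\E[1/(1+\Bin(n-1,u))]$ and the harmonic $G(u)$ are at most $1/(nu)$. So \eqref{eq:fG} gives
\begin{equation}\label{eq:plug}
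\E\,a\big(\Bin(n-1,u)\big)=\log(nu)+1+O\big(1/(nu)\big).
\end{equation}
In particular, $\psi_n(4/5)=\log4+O(1/n)$.

Let $N$ be Poisson with mean $\lambda$, and put $\chi(\lambda)=\E[N\log N]-\lambda\log\lambda$. By the Poisson limit, and \eqref{eq:plug} at $1-\lambda/n$,
\[
\psi_n(\lambda/n)-\logit(\lambda/n)\longrightarrow\E\,a(N)-\log\lambda-1=\chi'(\lambda).
\]
Now $\chi(1)\ge e^{-1}(\log2+\frac12\log3+\frac16\log4)>0.54$. On the other hand, $\chi(\lambda)\to1/2$ as $\lambda\to\infty$. Indeed, $\chi(\lambda)$ is the mean of $N\log(N/\lambda)-N+\lambda$, which converges in law to half a squared standard normal and lies between $0$ and the uniformly integrable variable $(N-\lambda)^2/\lambda$. Hence $\chi'(\lambda_0)=-c_0<0$ for some $\lambda_0>1$.

Suppose that $\gamma\le\gamma_0$ is resolved. By \eqref{eq:size}, $n$ is as large as we wish once $\gamma_0$ is small. Inequality \eqref{eq:rigid} at $u=4/5$ gives $|\alpha-1|=O(\gamma+1/n)$. Inequality \eqref{eq:oneside} at $u=\lambda_0/n$ then gives
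\[
\gamma\ge(1-\alpha)\logit(\lambda_0/n)+\alpha\big(c_0+o(1)\big)\ge\frac{c_0}2-C\Big(\gamma+\frac1n\Big)\log n.
\]
Thus $\gamma\log n$ is bounded below by a positive constant.
\end{proof}

\end{document}
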